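# Reflection Symmetric Chaotic Cavities: Counting the Energies of Perfect Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossless cavity with left-right symmetry transmits some incident wave perfectly at a discrete set of energies. We count these energies in the two-block circular ensemble of Baranger and Mello, with the energy dependence of the stroboscopic model. For ideal leads with $N$ channels and a large cavity, their number per level converges in probability to $\Gamma(\frac{N+1}2)/[\sqrt\pi\,\Gamma(\frac N2+1)]$, which is $2/\pi$ for $N=1$. The mean is found exactly at every cavity size. Symmetric, energy-independent direct processes never lower the mean, and direct *reflection* strictly raises it. For ideal leads we also obtain the exact rate at which these energies annihilate at exceptional points under a random symmetric deformation.

---

A spatial symmetry can turn a rare scattering event into a common one. To make a generic cavity reflectionless for some incident wave, one must tune two parameters. With time-reversal invariance and a mirror symmetry that exchanges the leads, it is enough to tune the energy.

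Baranger and Mello [1] found the statistical description of such cavities when the dynamics is chaotic. The scattering matrix splits into two independent parity blocks, each drawn from the circular orthogonal ensemble (COE), and transport measures the interference between them. The transmission eigenvalues [2], the effect of direct processes [3], and the derivatives of the conductance [4] have been studied in this ensemble. These are all properties at one chosen energy, and a chosen energy is reflectionless with probability zero.

Reflectionless energies have meanwhile become a subject of their own. They are the real eigenvalues of a $\mathcal{PT}$-symmetric problem, and they leave the real axis in pairs at exceptional points [5]. Both effects have been observed with microwaves [6]. Random-matrix theory has treated the complex zeros of absorbing cavities [7] and the transition to a complex spectrum in resonators with bulk gain and loss [8]. To our knowledge it has not said *how many* reflectionless energies a symmetric chaotic cavity has.

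In this paper we answer that question for every number of channels. We find (1) the number of reflectionless energies for ideal leads, (2) its change under direct processes, and (3) the rate at which these energies are created and destroyed as the cavity is deformed. Table I collects the values for ideal leads.

**TABLE I.** Reflectionless energies per level of a large cavity with left-right (LR) or four-fold (4F) symmetry in a magnetic field $B$. The last row is the annihilation rate (17) for the ensemble of the first row.

| | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N\gg1$ |
|---|---|---|---|---|---|
| LR, $B=0$; 4F, $B\ne0$ | $2/\pi$ | $1/2$ | $4/(3\pi)$ | $3/8$ | $\sqrt{2/(\pi N)}$ |
| 4F, $B=0$ | $1/\pi$ | $2/\pi$ | $1/4+1/\pi$ | $1/2$ | $2/\sqrt{\pi N}$ |
| $\kappa_N$ | $\pi^{3/2}/4$ | $8/(3\sqrt\pi)$ | $9\pi^{3/2}/32$ | $128/(45\sqrt\pi)$ | $\sqrt\pi$ |

***Structure of the $S$-matrix—*** For LR symmetry at $B=0$, and for 4F symmetry at $B\neq0$, the $N\times N$ reflection and transmission matrices are [1]

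$$r=\tfrac12(S_++S_-),\qquad t=\tfrac12(S_+-S_-),$$

with $S_\pm$ unitary and symmetric. For 4F symmetry at $B=0$ there are two independent systems of this kind. LR symmetry at $B\neq0$ has no parity blocks and is not considered here.

We give each block the energy dependence of the stroboscopic model [9]. Let $n\ge1$ be the number of internal states of each parity, and put $M=N+n$. Take independent $M\times M$ COE matrices $U_\pm$, partitioned into channels (index 1) and internal states (index 2). For each block set

$$S(\theta)=U_{11}+zU_{12}(1-zU_{22})^{-1}U_{21},\qquad z=-e^{i\theta}.\tag{1}$$

The cavity has $2n$ levels per period of the quasi-energy $\theta$. Almost surely no eigenvector of $U$ vanishes on all the channels, so $1-zU_{22}$ is invertible for every real $\theta$.

We call $\theta$ *reflectionless* if $\det r(\theta)=0$, that is, if $t^\dagger t$ has an eigenvalue 1. Let $Z$ be the number of such $\theta$ in $[0,2\pi)$. Since $\det r$ is a rational function of $z$ of degree at most $2n$, we have $Z\le2n$.

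***Invariant measure—*** For unitary $V$, the COE is invariant under $U\to\mathcal V^TU\mathcal V$ with $\mathcal V=\mathrm{diag}(V,e^{i\alpha/2}1_n)$. Hence the law of the whole function $S(\cdot)$ is invariant under

$$S(\theta)\to V^TS(\theta+\alpha)V.\tag{2}$$

At each energy we therefore recover the ensemble of Ref. [1]. Also, either block may be multiplied by a constant phase. Replacing $S_-$ by $-S_-$, *we count the zeros of $\det(S_+-S_-)$ whenever the leads are ideal*. In particular, Results 1 and 3 below hold equally for the zeros of $\det t$.

It is useful to write $U=(1+iL)(1-iL)^{-1}$ with

$$L=\begin{pmatrix}A&W^T\\W&C\end{pmatrix}$$

real and symmetric. The COE then becomes the density $\propto\det(1+L^2)^{-s}$ with $s=(M+1)/2$ [10]. The incoming and outgoing waves are $(1\mp iL)\psi$. If $\psi=(u,\chi)$ and $L\psi=(y,\zeta)$, the feedback in Eq. (1) is $\chi-i\zeta=z(\chi+i\zeta)$. This says $\chi=\varepsilon\zeta$ with $\varepsilon=\tan(\theta/2)$. Solving for $y$ gives $y=Ku$, where

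$$S=\frac{1+iK}{1-iK},\qquad K=A+\varepsilon\,W^T(1-\varepsilon C)^{-1}W.\tag{3}$$

We need two standard facts about the measure. The first is Hua's factorization [10]. Put

$$W=(1+C^2)^{1/2}\Xi,\qquad \Omega=1+\Xi^T\Xi,\qquad A=\Xi^TC\,\Xi+\Omega^{1/2}A_0\Omega^{1/2}.$$

A Schur complement gives $\det(1-iL)=\det(1-iC)\det\Omega\,\det(1-iA_0)$. The Jacobian is $\det(1+C^2)^{N/2}(\det\Omega)^{(N+1)/2}$. For any normalizable $s$, the matrices $C$, $\Xi$, $A_0$ are therefore independent, with densities proportional to

$$\det(1+C^2)^{-s+N/2},\qquad(\det\Omega)^{-2s+(N+1)/2},\qquad\det(1+A_0^2)^{-s}.\tag{4}$$

In particular, deleting $k$ rows and the same $k$ columns lowers $s$ by $k/2$.

The second is a variance bound. Alternate levels in the superposition of two independent $n\times n$ COE spectra form a spectrum of the circular unitary ensemble (CUE) [11]. The superposition is thus a union of two dependent CUE spectra. So the COE variance of a linear statistic is at most twice the CUE variance, and

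$$\mathrm{var}\sum_jh(\theta_j)\le2\sum_k\min(|k|,n)\,|h_k|^2,\tag{5}$$

where $h_k$ are the Fourier coefficients of $h$.

***Delay times—*** Call $u\in\mathbb C^N$ a *standing wave* of $S$ if $Su=\bar u$. If $S=R^TR$ with $R$ unitary, the standing waves are the vectors $R^{-1}v$ with $v$ real. The delay of a normalized standing wave is $\tau(u)=-iu^TS'u$, where the prime denotes $d/d\theta$.

*Lemma. Let a normalized standing wave $u$ of $S(0)$ be chosen using only $S(0)$ and random data independent of $U$. Then $\tau(u)$ is independent of $S(0)$ and those data. Its density is*

$$p(\tau)=\frac{\tau^{n/2-1}(1+\tau)^{-M/2-1}}{\mathrm B(n/2,\,N/2+1)},\qquad\tau>0.\tag{6}$$

Here $\mathrm B$ is the beta function. Thus $\tau$ is a ratio $\chi^2_n/\chi^2_{N+2}$ of independent chi-square variables, and $\langle\tau\rangle=n/N$. The independence and the limit $n\to\infty$ of Eq. (6) are known [12], as is the idea of relating delays to eigenfunction intensities [13]. We give a proof for finite $n$.

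Choose $R$ uniformly among the unitary solutions of $R^TR=S(0)$, and let $Q=-i(R^T)^{-1}S'(0)R^{-1}$. The map (2) with $\alpha=0$ sends $R\to RV$ and fixes $Q$. Hence $Q$ is independent of $R$. The freedom $R\to OR$, with $O$ orthogonal, makes the law of $Q$ orthogonally invariant. Since $\tau(R^{-1}v)=v^TQv$, independence follows, and the law of $\tau$ does not depend on the rule for choosing $u$.

To find this law, take $u$ along a randomly chosen eigenvector of $S(0)$. Then $\tau=d\phi/d\theta$, where $e^{i\phi}$ is the eigenvalue. By Eq. (1), $e^{i\phi}$ is an eigenvalue of $S(\theta)$ exactly when it is an eigenvalue of $\mathrm{diag}(1_N,-e^{i\alpha}1_n)\,U$ with $\alpha=\theta+\phi$. Let $w$ be the weight of the corresponding normalized eigenvector on the internal states. First-order perturbation theory gives $d\phi=w\,d\alpha$. Therefore $d\theta=(1-w)\,d\alpha$ and $\tau=w/(1-w)$.

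The curve of eigenphases covers the $\theta$ circle $N$ times and the $\alpha$ circle $M$ times. Integrating $h(\tau)\,d\theta$ along it in these two ways gives

$$N\langle h(\tau)\rangle=M\left\langle(1-w)\,h\!\left(\frac w{1-w}\right)\right\rangle,$$

where the average on the right is at fixed $\alpha$. At fixed $\alpha$ the matrix is conjugate to a COE matrix by a diagonal unitary. So $w$ has the beta distribution with parameters $(n/2,N/2)$, and Eq. (6) follows. ∎

***Number of reflectionless energies—*** Define

$$f_k=\frac{\Gamma\big(\frac{k+1}2\big)}{\sqrt\pi\;\Gamma\big(\frac k2+1\big)}.$$

*Result 1. For ideal leads and all $N,n\ge1$,*

$$\frac{\langle Z\rangle}{2n}=\frac{f_N\,f_n}{f_{N+n}}.\tag{7}$$

*As $n\to\infty$ at fixed $N$,*

$$\big\langle\,|Z/2n-f_N|\,\big\rangle\to0.\tag{8}$$

We prove Eq. (7) first. The eigenphases $\phi_j(\theta)$ of $S_-^{-1}S_+$ can be chosen analytic. Almost surely they are distinct except at isolated $\theta$. By Eq. (2), the mean number of zeros of $\det(S_+-e^{i\phi}S_-)$ does not depend on $\phi$, so we may average it over $\phi$. The number of crossings of a level, integrated over the level, is the total variation. With stationarity in $\theta$ this gives

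$$\langle Z\rangle=\frac1{2\pi}\Big\langle\sum_j\int_0^{2\pi}|\phi_j'|\,d\theta\Big\rangle=N\langle|\phi'(0)|\rangle,\tag{9}$$

where $\phi(\theta)$ is a randomly chosen branch. Only countably many levels are critical values of a branch or values at which two branches meet. The same averaging therefore shows that the real zeros are almost surely simple.

At $\theta=0$ write $S_-=R^TR$. The symmetric unitary matrix $(R^T)^{-1}S_+R^{-1}$ has a real unit eigenvector $v$ with eigenvalue $e^{i\phi}$. Then $u=R^{-1}v$ satisfies $S_-u=\bar u$ and $S_+u=e^{i\phi}\bar u$. Differentiate $(S_+-e^{i\phi}S_-)u=0$ and multiply by $u^T$. This gives

$$\phi'=\tau_+-\tau_-,\tag{10}$$

where $\tau_+$ is the delay of $e^{-i\phi/2}u$ in the even block and $\tau_-$ is that of $u$ in the odd block. By the Lemma, applied to each block in turn, $\tau_\pm$ are independent with density $p$.

If $F$ is their distribution function, then $\langle|\tau_+-\tau_-|\rangle=4\int(\tau-n/N)F\,p\,d\tau$. From Eq. (6),

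$$\Big(\tau-\frac nN\Big)p=-\frac2N\frac d{d\tau}\big[\tau(1+\tau)p\big].$$

An integration by parts yields

$$\langle Z\rangle=N\langle|\tau_+-\tau_-|\rangle=8\int_0^\infty\tau(1+\tau)\,p^2\,d\tau=\frac{8\,\mathrm B(n,N+1)}{\mathrm B(n/2,N/2+1)^2}.\tag{11}$$

The duplication formula for $\Gamma$ turns this into Eq. (7). ∎

We now discuss this result. Equation (10) shows that the relative phases have no mean drift. Perfect transmission occurs only because the delays of the two parities fluctuate independently. For large $N$ the relative fluctuations are of order $N^{-1/2}$, which explains $f_N\simeq\sqrt{2/(\pi N)}$. This square root recalls the count of real eigenvalues of a real Gaussian matrix [14]. Note also that the fraction (7) is symmetric under exchange of the number of channels and the number of internal states.

For 4F symmetry at $B=0$, the two up-down sectors have $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ channels and half of the levels each. A sector without channels contributes nothing. This gives the second row of Table I. The average magnetoconductance of this class vanishes [1], yet for large $N$ *the field divides the number of reflectionless energies by $\sqrt2$*.

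***Self-averaging—*** To prove Eq. (8) we pass to the local limit of the reaction matrix. For scalar functions this construction is that of Ref. [15].

By Eq. (4), the eigenvalues of $C$ are $\cot(\theta_j/2)$, where $\{\theta_j\}$ is an $n\times n$ COE spectrum. The matrix $\Xi$ has a matrix Student distribution. In the eigenbasis of $C$ its rows can therefore be written $g_j^T\Upsilon^{-1/2}$. Here the $g_j$ are independent standard Gaussian vectors, and $\Upsilon$ is an independent Wishart matrix with $M+1$ degrees of freedom. Equation (3) becomes

$$K=\Omega^{1/2}A_0\Omega^{1/2}+\Upsilon^{-1/2}\Big[\sum_jg_jg_j^T\cot\frac{\theta_j-\theta}2\Big]\Upsilon^{-1/2}.$$

As $n\to\infty$, the first term tends to zero and $\Upsilon/n\to1$, both in probability.

Put $\theta=2\pi E/n$. The points $E_j\in(-n/2,n/2]$ converge to the orthogonal sine process of unit density [11]. Let $E$ range over a bounded complex disc, and consider the terms with $|E_j|>\Lambda$ in $n^{-1}\sum_jg_jg_j^T\cot[\pi(E_j-E)/n]$. Their sum has mean $O(1/\Lambda)$, because the cotangent is odd. Its variance is $O(1/\Lambda)$, by Eq. (5) and the independence of the $g_j$. Both bounds are uniform in $n$, and by analyticity they control the supremum over a smaller disc. Hence $K$ converges in law to

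$$K^\infty(E)=\frac1\pi\lim_{\Lambda\to\infty}\sum_{|E_j|<\Lambda}\frac{g_jg_j^T}{E_j-E}.\tag{12}$$

By this we mean that the poles and residues in a bounded region converge and the remainder converges uniformly. The same bounds show that the limit in Eq. (12) exists in mean square and is unchanged by shifting the cutoff.

Let $Z_n(\ell)$ and $Z_\infty(\ell)$ count the zeros in $0<E<\ell$. The limit inherits the invariance (2). The argument for Eq. (9) therefore applies to it, and its real zeros are simple. Its slope $d\phi/dE$ is the limit in law of $2\pi(\tau_+-\tau_-)/n$. The variables $\tau/n$ are uniformly integrable, since they have the same mean as their limit $1/\chi^2_{N+2}$. Thus $\langle Z_\infty(\ell)\rangle=2\ell f_N$.

The sine process is mixing, since the entries of its Pfaffian kernel vanish at infinity [11]. So is a pair of independent copies with independent marks $g_j$. The ergodic theorem gives $Z_\infty(\ell)/2\ell\to f_N$ almost surely.

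Multiply $\det(K_+-K_-)$ by $\prod(E-E_j^\pm)$, the product running over the poles near $[0,\ell]$. The residues have rank one, so the result is real analytic. It has the same real zeros as $\det(S_+-S_-)$, with the same multiplicities. Indeed, $\det(1-iK_\pm)$ has a simple pole at each $E_j^\pm$ and no real zero. Simple zeros are sign changes and survive small perturbations. In a coupling where the convergence to (12) is almost sure, we therefore have $\liminf_nZ_n(\ell)\ge Z_\infty(\ell)$.

Finally, $Z/2n$ is the average of $Z_n(\ell)/2\ell$ over all positions of the window. Write $\bar f=\langle Z\rangle/2n$ and $[x]_+=\max(x,0)$. By convexity and stationarity,

$$\big\langle|Z/2n-\bar f|\big\rangle=2\big\langle[\bar f-Z/2n]_+\big\rangle\le2\big\langle[\bar f-Z_n(\ell)/2\ell]_+\big\rangle.$$

Since $\bar f\to f_N$, the upper limit of the right side is at most $2\langle[f_N-Z_\infty(\ell)/2\ell]_+\rangle$. This tends to zero as $\ell\to\infty$. ∎

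***Direct processes—*** Energy-independent direct processes that respect the symmetries replace $S_\pm$ by $\Phi_{P_\pm}(S_\pm)$ [3], where

$$\Phi_P(S)=(1-PP^\dagger)^{-1/2}(P+S)(1+P^\dagger S)^{-1}(1-P^\dagger P)^{1/2}.$$

The matrices $P_\pm$ are symmetric with $\|P_\pm\|<1$. They are the averages of the new blocks, so $\langle r\rangle=(P_++P_-)/2$. A barrier of transparency $\gamma$ in every channel corresponds to $P_\pm=\sqrt{1-\gamma}\;1_N$.

*Result 2. Let $f=\langle Z\rangle/2n$ in the presence of such direct processes.*

*(a) For all $N$, $n$ and $P_\pm$, one has $f\ge f_Nf_n/f_{N+n}$. Equality holds if and only if $\langle r\rangle=0$.*

*(b) For uniform barriers, $f$ is nonincreasing in $\gamma$, and $f\to1$ as $\gamma\to0$.*

*(c) For uniform barriers, let $n\to\infty$ and then $N\to\infty$. At fixed $\gamma$,*

$$f\sim\frac{2-\gamma}\gamma\sqrt{\frac2{\pi N}}.\tag{13}$$

*If instead $N\gamma^2\to16\pi\eta$ with $0<\eta<\infty$, then*

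$$f\to\big\langle[1-\rho_\eta]_+\big\rangle,\qquad\rho_\eta=\frac1\pi\sum_j\frac{\eta\,g_j^2}{E_j^2+\eta^2}.\tag{14}$$

*Here $\{E_j\}$ is the orthogonal sine process and the $g_j$ are independent standard Gaussian numbers.*

The reduction to ideal leads follows the treatment of time delays in Refs. [12,16]. We use the identity

$$\Phi_P(S_1)-\Phi_P(S_2)=(1-PP^\dagger)^{1/2}(1+S_1P^\dagger)^{-1}(S_1-S_2)(1+P^\dagger S_2)^{-1}(1-P^\dagger P)^{1/2}.\tag{15}$$

Together with $-\Phi_P(S)=\Phi_{-P}(-S)$, it shows that $\det r=0$ is equivalent to $\det[S_+-\Phi(-S_-)]=0$, where $\Phi=\Phi_{P_+}^{-1}\circ\Phi_{-P_-}$.

The map $\Phi$ is a holomorphic automorphism of the symmetric strict contractions. Every such map has the form $S\to V_1^T\Phi_a(V_2^TSV_2)V_1$, with $V_{1,2}$ unitary and $a$ the diagonal matrix of singular values of $\Phi(0)$ [17]. Thus $a=0$ exactly when $\langle r\rangle=0$. By Eq. (2) we may drop $V_{1,2}$ and the sign, and count the zeros of $\det(S_+-\tilde S)$ with $\tilde S=\Phi_a(S_-)$. Equation (9) still holds, because $S_+$ may be multiplied by a phase.

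The vector $u$ used for Eq. (10) is now a standing wave of $\tilde S$. Given $S_-(0)$, it is uniform on the unit sphere of such waves, up to sign, because $S_+(0)$ is an independent COE matrix. Put $\tilde u=(1+aS_-)^{-1}(1-a^2)^{1/2}u$. The equation $\tilde Su=\bar u$ becomes $d=a\bar d$ for $d=S_-\tilde u-\bar{\tilde u}$. As $\|a\|<1$, this forces $d=0$, so $\tilde u$ is a standing wave of $S_-$. By Eq. (15), $u^T\tilde S'u=\tilde u^TS_-'\tilde u$. The Lemma now gives

$$f=\frac{\langle|\tau_+-\rho\,\tau_-|\rangle}{2\langle\tau\rangle},\qquad\rho=|\tilde u|^2,\tag{16}$$

with $\tau_+$, $\tau_-$ and $\rho$ independent.

Next we show that $\langle\rho\rangle=1$. Apply the same derivative formula to the family $e^{i\alpha}S_-(0)$. It shows that the average of $\rho$ over $u$ is $N^{-1}\partial_\alpha\arg\det\Phi_a(e^{i\alpha}S_-)$ at $\alpha=0$. This determinant equals $\det(a+e^{i\alpha}S_-)/\det(1+e^{i\alpha}aS_-)$, which winds $N$ times. Averaging over the phase of $S_-$ gives $\langle\rho\rangle=1$.

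The function $x\mapsto\langle|\tau_+-x\tau_-|\rangle$ is strictly convex for $x>0$, because $p>0$. Jensen's inequality gives the bound in (a), with equality exactly when $\rho=1$ almost surely. By continuity, equality requires $\rho=1$ for every $S_-$ and $u$. Taking $S_-=1$ forces $a=0$. This proves (a).

For uniform barriers $a$ is a scalar, with $1-a^2=\gamma^2/(2-\gamma)^2$. Diagonalizing $-S_-$ gives

$$\rho=\frac{\sum_jg_j^2\,\mathcal P_a(\theta_j)}{\sum_jg_j^2},\qquad\mathcal P_a(\theta)=\frac{1-|a|^2}{|1-ae^{i\theta}|^2},$$

where $\{\theta_j\}$ is an $N\times N$ COE spectrum. This expression is harmonic in complex $a$. Hence (16) is subharmonic in $a$. It depends only on $|a|$, so it is nondecreasing in $|a|$. As $a\to1$ we have $\rho\to0$ almost surely, and $f=1-\langle\min(\tau_+,\rho\tau_-)\rangle/\langle\tau\rangle\to1$. This proves (b).

For (c), the limit $n\to\infty$ replaces $\tau/\langle\tau\rangle$ in Eq. (16) by $\hat\tau=N/\chi^2_{N+2}$. The variable $\sqrt N(\hat\tau-1)$ is asymptotically normal with variance 2. Also,

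$$(\rho-1)\sum_jg_j^2=\sum_j(g_j^2-1)[\mathcal P_a(\theta_j)-1]+\sum_j[\mathcal P_a(\theta_j)-1].$$

At fixed $a$ the last sum has mean zero and, by Eq. (5), bounded variance. The other sum obeys the central limit theorem given the $\theta_j$. So $\sqrt N(\rho-1)$ is asymptotically normal with variance $2\int(\mathcal P_a-1)^2d\theta/2\pi=4a^2/(1-a^2)$.

Therefore $\sqrt N(\hat\tau_+-\rho\hat\tau_-)$ is asymptotically normal with variance $4/(1-a^2)$. Its second moment stays bounded, because $\mathrm{var}\,\hat\tau=2/(N-2)$ and $\mathrm{var}(\rho\,|\,\{\theta_j\})\le2\max\mathcal P_a^2/N$. The absolute first moments thus converge, which gives Eq. (13).

In the second limit $\hat\tau\to1$ in mean, so $f=\frac12\langle|1-\rho|\rangle+o(1)=\langle[1-\rho]_+\rangle+o(1)$. Moreover $\mathcal P_a(2\pi E/N)/N\to\eta/[\pi(E^2+\eta^2)]$ locally uniformly. Both functions have integral 1, so distant levels contribute little in mean. Hence $\rho\to\rho_\eta$ in law, and Eq. (14) follows. ∎

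Thus direct transmission alone has no effect on the mean count, whereas *any direct reflection produces more reflectionless energies*. The right side of Eq. (14) tends to 1 as $\eta\to0$ and to 0 as $\eta\to\infty$. It is the crossover function for the breaking of $\mathcal{PT}$ symmetry among the reflection zeros. The variable $\rho_\eta$ is the broadened local density of states of the orthogonal ensemble, whose distribution is known [18]. The crossover occurs at $\gamma\sim N^{-1/2}$, although the resonances already overlap at $\gamma\sim N^{-1}$.

***Creation and annihilation—*** We return to ideal leads and deform the cavity while keeping its symmetry. Let

$$U_\pm(X)=V_\pm^T\,e^{iXG_\pm}\,V_\pm .$$

Here $V_\pm$ are Haar unitary and $G_\pm$ belong to the Gaussian orthogonal ensemble with $\langle G_{11}^2\rangle=\sigma^2$. All four matrices are independent. We take $\sigma=2\pi/M$, so that the eigenphases of $U_\pm$ have an rms velocity of one mean spacing per unit $X$. This is the usual parametric scale [19].

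An *exceptional point* is a real pair $(\theta,X)$ at which Eq. (1) is defined for both blocks and $\det r$ has a multiple zero in $\theta$.

*Result 3. For ideal leads and all $N,n\ge1$, almost surely each exceptional point creates or annihilates exactly two reflectionless energies. The mean number of exceptional points per unit $X$ is $\kappa_N\langle Z\rangle$, where*

$$\kappa_N=\frac2{\sqrt\pi\,(N+1)\,f_N^2}.\tag{17}$$

Creations and annihilations are equally frequent, by the symmetry $G_\pm\to-G_\pm$. So $\kappa_N$ is the annihilation rate per reflectionless energy. It is *exactly independent of the size of the cavity*. It equals $1.39$ for $N=1$ and tends to $1.77$ as $N\to\infty$.

We use the Kac-Rice formula in its coarea form [20]. Suppose $k$ unknowns $\mathbf t$ obey $k$ smooth equations $F(\mathbf t,\omega)=0$. Suppose that the random data $\omega$ have a smooth density and that $\partial_\omega F$ has rank $k$ at every solution. Then almost surely all solutions are nondegenerate, and their mean density is

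$$J(\mathbf t)=\big\langle\delta(F)\,|\det\partial_{\mathbf t}F|\big\rangle.\tag{18}$$

This density does not depend on the choice of local equations for the solution set. If there are more equations than unknowns, and $\partial_\omega F$ has full rank, there is almost surely no solution.

*(i) Reduction to one point.* A zero of $\det(S_+-S_-)$ corresponds to a real line in $\mathbb C^N$ of standing waves common to both blocks. A kernel of dimension two or more has codimension at least three, so it almost surely does not occur in the $(\theta,X)$ plane. Reflectionless energies are therefore solutions for the unknowns (line, $\theta$). Exceptional points are solutions for (line, $\theta$, $X$), with the extra equation $\tau_+=\tau_-$ from Eq. (10). Let $J_0$ and $J_1$ be the two densities (18).

The maps (2), applied to both blocks, and the shifts $V_\pm\to e^{iXG_\pm/2}V_\pm$ preserve the ensemble. They act transitively on the unknowns. Hence $\kappa_N=J_1/J_0$, and we may evaluate this ratio at the line $\mathbb Re_1$ with $\theta=X=0$.

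The coordinates $L_\pm$ are valid there unless $S_\pm(0)$ has an eigenvalue $-1$, since $\det(1+U)=\det(1+U_{22})\det[1+S(0)]$. The matrices $V=\mathrm{diag}(1,e^{i\varphi}1_{N-1})$ in Eq. (2) fix the base point, and they remove such an eigenvalue for all but finitely many $\varphi$. So the excluded set does not contribute to (18), and it suffices to check the rank condition in these coordinates.

*(ii) The Jacobians.* Describe a nearby line by the vector $u-iy$, with $u=(1,u_\perp)$ and $y$ real. It consists of standing waves of $S$ exactly when $Ku=y$. With $\Delta=K_+-K_-$, the equations are

$$K_+u=y,\qquad\Delta u=0,\qquad q\equiv u^T(\partial_\varepsilon\Delta)u=0,$$

the last only for exceptional points.

Write $W=(x,W_\perp)$, where $x=We_1$. By Eq. (3), the equations at the base point read $A_\pm e_1=0$ and $\tau_+=\tau_-$, with $\tau_\pm=|x_\pm|^2$. They have full rank unless $x_+=x_-=0$. That case imposes $2N+2n$ conditions on $2N+1$ unknowns, so it almost surely does not occur and can be removed.

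For each block define the $N\times N$ matrix

$$D=\begin{pmatrix}A_\perp&W_\perp^Tx\\x^TW_\perp&x^TCx\end{pmatrix},\qquad\text{and write}\qquad D_+-D_-=\begin{pmatrix}\Delta_\perp&b\\b^T&c\end{pmatrix}.$$

Here $A_\perp$ is the restriction of $A$ to channels $2,\dots,N$. The unknown $y$ enters only the first equation and contributes a factor of modulus one. From $K=A+\varepsilon W^TW+\varepsilon^2W^TCW+\cdots$, the remaining Jacobian matrices are

$$\frac{\partial(\Delta u)}{\partial(u_\perp,\varepsilon)}=\begin{pmatrix}0&\tau_+-\tau_-\\\Delta_\perp&b\end{pmatrix},\qquad\frac{\partial(\Delta u,q)}{\partial(u_\perp,\varepsilon,X)}=\begin{pmatrix}0&0&\partial_X\Delta_{11}\\\Delta_\perp&b&*\\2b^T&2c&*\end{pmatrix}.$$

The density of $(A_+e_1,A_-e_1)$ at zero cancels in the ratio. Thus

$$\kappa_N=\frac{2\big\langle\delta(\tau_+-\tau_-)\,|\partial_X\Delta_{11}|\,|\det(D_+-D_-)|\big\rangle_0}{\big\langle|\tau_+-\tau_-|\,|\det\Delta_\perp|\big\rangle_0},\tag{19}$$

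where $\langle\cdot\rangle_0$ is the average conditioned on $A_\pm e_1=0$.

*(iii) The conditioned ensemble.* If $Ae_1=0$, then

$$L=\begin{pmatrix}0&\hat x^T\\\hat x&\hat L\end{pmatrix},\qquad\hat x=(0,x)\in\mathbb R^{M-1}.$$

Substitute $\hat L=(1+\hat x\hat x^T)^{1/2}\,Y\,(1+\hat x\hat x^T)^{1/2}$. Then $\det(1-iL)=(1+\tau)\det(1-iY)$ and $d\hat L=(1+\tau)^{M/2}dY$. The conditioned measure is proportional to

$$(1+\tau)^{-M/2-1}\,d^nx\;\det(1+Y^2)^{-(M+1)/2}\,dY.$$

So $Y$ is independent of $x$, and $\tau$ again has the density (6).

Let $Y_N$ be the compression of $Y$ to channels $2,\dots,N$ and the direction of $x$. Then $D$ is $Y_N$ with its last row and its last column each multiplied by $\sqrt{\tau(1+\tau)}$. The matrix $A_\perp$ is the leading block $Y_{N-1}$. By orthogonal invariance and Eq. (4), for $k=N-1$ and $k=N$ the matrix $Y_k$ is independent of $x$ and has density $\propto\det(1+Y_k^2)^{-(k+2)/2}$.

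At an exceptional point the two blocks have the *same* scale factor. This is what makes the average computable:

$$\det(D_+-D_-)=\tau(1+\tau)\det(Y_N^+-Y_N^-).$$

We therefore need $d_k=\langle|\det(Y_k^+-Y_k^-)|\rangle$. The Cayley transforms $\mathcal S_\pm=(1+iY_k^\pm)(1-iY_k^\pm)^{-1}$ have density $|\det(1+\mathcal S)|/m_k$ relative to the COE, where $m_k=\langle|\det(1+\mathcal S)|\rangle_{\rm COE}$. Also,

$$|\det(Y_k^+-Y_k^-)|=\frac{2^k\,|\det(\mathcal S_+-\mathcal S_-)|}{|\det(1+\mathcal S_+)\det(1+\mathcal S_-)|}.$$

By invariance, the COE average of $|\det(\mathcal S_+-\mathcal S_-)|$ is again $m_k$. Hence $d_k=2^k/m_k$.

The number $m_k$ is the ratio of Dyson's normalization integrals [11] at sizes $k+1$ and $k$. At size $k$ this integral is $\Gamma(1+k/2)/\Gamma(3/2)^k$. So $m_k=(k+1)f_k$, including $m_0=1$. With $f_{N-1}f_N=2/(\pi N)$ we find

$$\frac{d_N}{d_{N-1}}=\frac4{\pi(N+1)f_N^2}.\tag{20}$$

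*(iv) The velocity.* For incidence in channel 1, the full incoming wave is $\xi=(e_1,-ix)$, and $U\xi=\bar\xi$. Since $U=V^TV$, the vector $V\xi$ is real, with squared length $1+\tau$. Differentiating Eq. (1) gives $\partial_XS_{11}=\xi^T(\partial_XU)\xi$. As $Ke_1=0$, this means

$$\partial_XK_{11}=\tfrac12(V\xi)^TG\,(V\xi).$$

Given $V$, this is a centered Gaussian with standard deviation $\sigma(1+\tau)/2$. At $\tau_+=\tau_-=\tau$, the average of $|\partial_X\Delta_{11}|$ over $G_\pm$ is therefore $\sigma(1+\tau)/\sqrt\pi$.

We insert these results in Eq. (19) and use Eq. (11) for the denominator:

$$\kappa_N=\frac{2\sigma}{\sqrt\pi}\,\frac{d_N}{d_{N-1}}\,\frac N8\,\frac{\int\tau(1+\tau)^2p^2\,d\tau}{\int\tau(1+\tau)\,p^2\,d\tau}.$$

The ratio of integrals is $\mathrm B(n,N)/\mathrm B(n,N+1)=M/N$. With $\sigma M=2\pi$ and Eq. (20), this is Eq. (17).

It remains to identify the type of the exceptional points. Let $\lambda(\varepsilon,X)$ be the eigenvalue of $\Delta$ that vanishes at such a point. There $\partial_\varepsilon\lambda=0$, while

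$$\partial_X\lambda=\partial_X\Delta_{11},\qquad\partial_\varepsilon^2\lambda=\frac{2\det(D_+-D_-)}{\det\Delta_\perp}.$$

Both are nonzero, because the solutions are almost surely nondegenerate. So $\lambda$ has two nearby real zeros on one side of the critical value of $X$ and none on the other. ∎

***Summary—*** In the two-block circular ensemble with ideal leads, a large cavity has $f_N$ reflectionless energies per level, both on average and in a typical sample. Symmetric, energy-independent direct reflection raises the mean number. With uniform barriers and many channels, the reflection zeros leave the real axis when $N\gamma^2$ is of order one. For ideal leads, a random symmetric deformation annihilates reflectionless energies at the rate $\kappa_N$, whatever the size of the cavity. These are theorems about the random-matrix model. Their application to a billiard rests on the usual assumption of chaotic dynamics, and we have not tested it numerically. The simplest experimental check would use a low-loss symmetric microwave cavity with matched single-mode leads, for which the prediction is $2/\pi$ reflection zeros per level.

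---

[1] H. U. Baranger and P. A. Mello, Phys. Rev. B **54**, R14297 (1996).

[2] V. A. Gopar, M. Martínez, P. A. Mello, and H. U. Baranger, J. Phys. A **29**, 881 (1996); K. Życzkowski, arXiv:chao-dyn/9703001; V. A. Gopar, S. Rotter, and H. Schomerus, Phys. Rev. B **73**, 165308 (2006).

[3] M. Martínez and P. A. Mello, Phys. Rev. E **63**, 016205 (2000).

[4] M. Martínez-Mares and E. Castaño, arXiv:cond-mat/0410681.

[5] A. A. Gorbatsevich and N. M. Shubin, arXiv:1707.05531; A.-S. Bonnet-Ben Dhia, L. Chesnel, and V. Pagneux, Proc. R. Soc. A **474**, 20180050 (2018); W. R. Sweeney, C. W. Hsu, and A. D. Stone, Phys. Rev. A **102**, 063511 (2020).

[6] C. Ferise, P. del Hougne, S. Félix, V. Pagneux, and M. Davy, Phys. Rev. Lett. **128**, 203904 (2022); Z. Zhumabay, C. Ferise, V. Pagneux, S. Rotter, and M. Davy, arXiv:2505.01220.

[7] Y. V. Fyodorov, S. Suwunnarat, and T. Kottos, J. Phys. A **50**, 30LT01 (2017); M. Osman and Y. V. Fyodorov, arXiv:2004.14833. For a review of the random-matrix approach see Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

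[8] H. Schomerus, arXiv:1011.1385; C. Birchall and H. Schomerus, arXiv:1208.2575.

[9] Y. V. Fyodorov and H.-J. Sommers, JETP Lett. **72**, 422 (2000).

[10] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, Providence, 1963); P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[11] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, Amsterdam, 2004). The superposition theorem was conjectured by Dyson and proved by J. Gunson, J. Math. Phys. **3**, 752 (1962).

[12] P. W. Brouwer, K. M. Frahm, and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997); D. V. Savin, Y. V. Fyodorov, and H.-J. Sommers, Phys. Rev. E **63**, 035202 (2001).

[13] A. Ossipov and Y. V. Fyodorov, Phys. Rev. B **71**, 125133 (2005).

[14] A. Edelman, E. Kostlan, and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994).

[15] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

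[16] A. Grabsch, D. V. Savin, and C. Texier, arXiv:1804.09580.

[17] C. L. Siegel, Amer. J. Math. **65**, 1 (1943).

[18] D. V. Savin, H.-J. Sommers, and Y. V. Fyodorov, JETP Lett. **82**, 544 (2005).

[19] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[20] L. Blum, F. Cucker, M. Shub, and S. Smale, *Complexity and Real Computation* (Springer, New York, 1998), Ch. 13; R. Howard, Mem. Amer. Math. Soc. **106**, no. 509 (1993), Appendix. The two almost-sure statements follow from Sard's theorem.
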